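# Exact Dimension Thresholds for Empirical Likelihood and Entrywise Smooth Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Summary

Leng & Tang (2012) developed empirical likelihood inference for $p$ parameters and $O(p)$ general estimating equations under the condition $p^5/n\to0$. We determine how far this condition can be relaxed, keeping their moment condition and entrywise derivative bounds and making their identification condition quantitative. The empirical likelihood estimator is asymptotically normal and efficient throughout this class if and only if $p^4/n\to0$. Under a minimum signal condition, the same rate gives the oracle property and Wilks' theorem for a local minimizer of penalized empirical likelihood. A Gaussian example with quadratic equations shows that the exponent four cannot be lowered for these results either. For arbitrary estimators the threshold is different: efficiency throughout the class is possible if and only if $p^3/n\to0$. It is attained by a randomized procedure that adds noise to make the error of a pilot estimator spherical.

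*Some key words:* Diverging dimension; Empirical likelihood; Hadamard matrix; Minimax lower bound; Oracle property; Randomization.

## 1. Introduction

Empirical likelihood turns moment restrictions into a likelihood without a parametric model (Owen, 2001). Suppose that $Z_1,\ldots,Z_n$ are independent copies of $Z$, and that a known function $g(z;\theta)\in\mathbb R^r$ satisfies $E\{g(Z;\theta_0)\}=0$ at an unknown $\theta_0\in\Theta\subset\mathbb R^p$. With $g_i(\theta)=g(Z_i;\theta)$, the empirical likelihood estimator $\hat\theta_E$ minimizes over $\Theta$
$$
\ell(\theta)=\inf\Big\{-\sum_{i=1}^n\log(n\pi_i):\ \pi_i>0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_ig_i(\theta)=0\Big\}.
$$
Put $m(\theta)=E\{g(Z;\theta)\}$, $J(\theta)=\nabla m(\theta)$, $J=J(\theta_0)$, $\Sigma=\mathrm{var}\{g(Z;\theta_0)\}$ and $V=(J^{\rm T}\Sigma^{-1}J)^{-1}$. The whole model may change with $n$. We call an estimator $\hat\theta$ *efficient* if
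$$
n^{1/2}A_nV^{-1/2}(\hat\theta-\theta_0)\to N(0,G)\tag{1}
$$
in distribution whenever $A_n$ has a fixed number of rows and $A_nA_n^{\rm T}\to G$.

Qin & Lawless (1994) proved (1) for $\hat\theta_E$ in fixed dimension. Leng & Tang (2012) allowed $r\asymp p$ with $p^5/n\to0$, the rate that Fan & Peng (2004) had required for penalized likelihood. They described their bounds as conservative. Under the same entrywise derivative bounds, the later expansion of Chang et al. (2015, Proposition 2) requires $r^3p^2/n\to0$, which is again the fifth power.

Faster growth is known in other settings. Hjort et al. (2009), Chen et al. (2009) and Shen & Xu (2026) studied the ratio at the true value, where no parameter is estimated. Gauss & Nagler (2024) and Lin et al. (2024) treated roots of estimating equations under other smoothness assumptions. Chang et al. (2018) exploited sparsity by also penalizing the Lagrange multiplier. Andresen (2014) gave a likelihood example in which $p^3/n$ is critical. To our knowledge, the threshold under the entrywise conditions has not been determined, either for empirical likelihood or for the best estimator.

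Under Conditions C.1–C.4 below, we prove the following.

1. Empirical likelihood is efficient when $p^4/n\to0$. With a folded concave penalty and sufficiently strong signals, a local minimizer has the oracle property and obeys Wilks' theorem.
2. The exponent four is exact. In a Gaussian model, one coordinate of $\hat\theta_E$ has asymptotic bias of order $p^2/n$.
3. A randomized estimator is efficient when $p^3/n\to0$, and no estimator is efficient throughout the class beyond this rate.

The three exponents have a common source. At an error $\delta$ of length $(p/n)^{1/2}$, the Taylor remainder $m(\theta_0+\delta)-J\delta$ can have norm of order $p^{5/2}/n$. The bound falls to $p^2/n$ when $\delta$ is centred Gaussian with covariance of order $1/n$, and to $p^{3/2}/n$ when it is also spherical. Comparison with $n^{-1/2}$ suggests the exponents five, four and three.

## 2. Empirical likelihood under a fourth power condition

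Write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm of an array. Let $a_n=(p/n)^{1/2}$, $\epsilon_n=(p^3/n)^{1/2}$ and $\bar g(\theta)=n^{-1}\sum_ig_i(\theta)$. In the following conditions, $B\ge1$ does not depend on $n$.

- **C.1** We have $p\to\infty$ and $p\le r\le Bp$. The set $\Theta$ is compact and convex, and contains the ball of radius $B^{-1}p^{-1/2}$ about $\theta_0$.
- **C.2** We have $E\sup_\Theta\{r^{-1/2}\|g(Z;\theta)\|\}^{10/3}\le B$, and the eigenvalues of $\Sigma$ lie in $[B^{-1},B]$.
- **C.3** Each component $g^{(l)}$ is twice continuously differentiable in $\theta$, and for all $j,k,l$,
$$
E\sup_\Theta|\partial_jg^{(l)}(Z;\theta)|^2\le B,\qquad E\sup_\Theta|\partial_j\partial_kg^{(l)}(Z;\theta)|^2\le B .
$$
- **C.4** We have $\|J\|\le B$, and $\|m(\theta)-m(\theta')\|\ge B^{-1}\|\theta-\theta'\|$ for $\theta,\theta'\in\Theta$.

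Conditions C.2 and C.3 correspond to A.2, A.3 and A.5 of Leng & Tang (2012). The geometry of $\Theta$ in C.1 and Condition C.4 strengthen their A.1, which asks only for a compact $\Theta$ and a unique root. Some strengthening is needed, since uniqueness permits $g=Z-c_n\theta$ with $c_n\to0$ arbitrarily fast. Chang et al. (2015) also impose quantitative identification and Jacobian bounds. Theorems 1 and 2 use the lower bound in C.4 only for $\theta'=\theta_0$.

**Theorem 1.** *Under C.1–C.4, if $p^4/n\to0$, then every global minimizer of $\ell$ satisfies*
$$
\|\hat\theta_E-\theta_0+VJ^{\rm T}\Sigma^{-1}\bar g(\theta_0)\|=o_p(n^{-1/2}).
$$
*In particular, $\|\hat\theta_E-\theta_0\|=O_p(a_n)$ and $\hat\theta_E$ is efficient.*

No additional moments are used. With only $10/3$ moments, $a_n\max_i\|g_i(\theta)\|$ can diverge once $p\gg n^{1/5}$, so the usual expansion over all multipliers of size $a_n$ is unavailable. The proof expands around a particular random multiplier instead.

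## 3. Penalized empirical likelihood

Write $\theta=(\theta_{(1)}^{\rm T},\theta_{(2)}^{\rm T})^{\rm T}$, where the first block contains the $d\ge1$ coordinates that are nonzero in $\theta_0$. Let $\theta_{\min}=\min_{j\le d}|\theta_{0j}|$, let $J_1$ comprise the first $d$ columns of $J$, and put $V_1=(J_1^{\rm T}\Sigma^{-1}J_1)^{-1}$. The penalized criterion is
$$
\ell_p(\theta)=\ell(\theta)+n\sum_{j=1}^pp_\tau(|\theta_j|).
$$

- **C.5** The penalty is continuous and nondecreasing, $p_\tau(0)=0$, and $p_\tau(t)\ge\tau t/B$ on $[0,\tau]$. On $[B\tau,\infty)$ it is a constant not exceeding $B\tau^2$. Also $\tau/a_n\to\infty$ and $\theta_{\min}/\tau\to\infty$.

The penalties of Fan & Li (2001) and Zhang (2010) have this form. Let $\hat\theta$ minimize $\ell_p$ over the neighbourhood
$$
\Theta_0=\{\theta\in\Theta:\ \max_{j\le d}|\theta_j-\theta_{0j}|\le\theta_{\min}/2\}.
$$
For a $q\times d$ matrix $L_n$ with $L_nL_n^{\rm T}=I_q$ and $q$ fixed, define
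$$
\tilde\ell(L_n)=2\big[\min\{\ell_p(\theta):\theta\in\Theta_0,\ L_n\theta_{(1)}=L_n\theta_{0(1)}\}-\ell_p(\hat\theta)\big].
$$

**Theorem 2.** *Under C.1–C.5, if $p^4/n\to0$, the following hold.*

1. *With probability tending to one, $\hat\theta_{(2)}=0$.*
2. *The estimator $\hat\theta_{(1)}$ of $\theta_{0(1)}$ satisfies (1) with $V_1$ in place of $V$.*
3. *The statistic $\tilde\ell(L_n)$ converges in distribution to $\chi^2_q$.*

*If also $\theta_{\min}\ge1/B$ and $\tau=O(n^{-3/8})$, then $\Theta_0$ may be replaced by $\Theta$ throughout.*

## 4. Efficient estimation under a third power condition

To go beyond $n^{1/4}$, we perturb the equations so that the error of their least squares solution is spherical. The required noise depends on $J$, whose plug-in estimate is not accurate enough. A more spherical error gives a better estimate of $J$, however, and this improvement can be iterated.

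Added noise is also used for bias reduction by Cook & Stefanski (1994) and Koltchinskii & Zhilova (2021). Those methods combine several noise levels to cancel bias terms. Here noise changes the shape of the error distribution, and only two derivatives are needed.

For a symmetric matrix $A$, let $[A]_a^b$ be obtained by clipping its eigenvalues to $[a,b]$. With $\kappa^2=B^2(B+2)$, define
$$
\Gamma(D)=[DD^{\rm T}]_{B^{-2}}^{B^2},\qquad S(D,\Omega)=\Big\{\big[\kappa^2\Gamma(D)-\Omega-I_r\big]_1^{\kappa^2B^2}\Big\}^{1/2}.
$$
The *pilot procedure* for a sample of size $n$ starts from a minimizer $\theta^{(0)}$ of $\|\bar g(\theta)\|$, and sets $\hat\Sigma=n^{-1}\sum_ig_i(\theta^{(0)})g_i(\theta^{(0)})^{\rm T}$. It draws independent $N(0,I_r)$ vectors $\zeta_0,\zeta_1,\ldots$ and computes
$$
\theta^{(k)}\in\arg\min_{\theta\in\Theta}\big\|n^{1/2}\bar g(\theta)+\zeta_0+S\{\nabla\bar g(\theta^{(k-1)}),\hat\Sigma\}\zeta_k\big\|\tag{2}
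$$
for $k=1,\ldots,\bar k$, where $\bar k=\lceil\log p\rceil+1$. It returns $\tilde\theta=\theta^{(\bar k)}$, $\hat J=\nabla\bar g(\tilde\theta)$ and $\hat\Sigma$.

Run this procedure independently on two disjoint subsamples of size $n_1=\lceil n\epsilon_n^{1/2}\rceil$. Keep $\hat J$ and $\hat\Sigma$ from the first, and $\tilde\theta$ from the second. For the remaining $n-2n_1$ observations, form
$$
U_i=\tilde\theta-\hat Kg_i(\tilde\theta),\qquad \hat K=(\hat J^{\rm T}\hat\Sigma^{-1}\hat J)^{-1}\hat J^{\rm T}\hat\Sigma^{-1},
$$
using generalized inverses if necessary. Let $\hat\theta_R$ be the mean of the $U_i$.

**Theorem 3.** *Under C.1–C.4, if $p^3/n\to0$, then $\hat\theta_R$ is efficient. Moreover, let $L_n$ be $q\times p$ with $L_nL_n^{\rm T}=I_q$ and $q$ fixed. Then minus twice the log empirical likelihood ratio for the mean of the $L_nU_i$, evaluated at $L_n\theta_0$, converges in distribution to $\chi^2_q$.*

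The procedure uses the constant $B$ and global minimization in (2). It establishes what is statistically attainable; we make no claim about its computational cost or finite-sample performance.

## 5. Examples and lower bounds

*Example 1.* Let $k$ be a power of two with $p/6<k\le p/3$. Let $H$ be a $k\times k$ Hadamard matrix, so that $H_{jl}=\pm1$ and $HH^{\rm T}=kI_k$. Take $\theta_0=1_p$, the vector of ones, and $\Theta=\{\theta:\sum_j|\theta_j-1|\le1/2\}$. Define
$$
Q(\theta)=\sum_{j,l=1}^kH_{jl}(\theta_j-1)(\theta_{k+l}-1),\qquad
g(Z;\theta)=\begin{pmatrix}X-\theta\\ Y-\{p^{-1/2}\theta_p+Q(\theta)\}1_p\end{pmatrix}.
$$
Here $X\sim N(1_p,\Omega)$ and $Y\sim N(p^{-1/2}1_p,I_p)$ are independent. The matrix $\Omega$ equals the identity except that $\Omega_{j,k+l}=\Omega_{k+l,j}=H_{jl}/(2k^{1/2})$ for $j,l\le k$.

The eigenvalues of $\Omega$ lie in $[1/2,3/2]$. On $\Theta$, the function $Q$ and its first and second partial derivatives are bounded by one. Also $\|J\|=\sqrt2$, and the first block of equations gives the lower bound in C.4. Thus C.1–C.4 hold with $r=2p$ and an absolute constant $B$. We have $V_{pp}=1/2$, and $d=p$. Under C.5 the penalty is eventually constant on $\Theta=\Theta_0$, so the penalized and unpenalized estimators coincide.

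**Theorem 4.** *In Example 1, let $p\to\infty$ and $p^3/n\to0$. Put $\beta_n=\{pk^3/(8n)\}^{1/2}$, so that $\beta_n\asymp p^2/n^{1/2}$, and let $L_n$ select the last coordinate. There are standard normal variables $W_n$ such that*
$$
(2n)^{1/2}(\hat\theta_{E,p}-\theta_{0p})=W_n-\beta_n+o_p(1+\beta_n),\qquad
\tilde\ell(L_n)=(W_n-\beta_n)^2+o_p(1+\beta_n^2).
$$

Efficiency, the oracle limit and Wilks' theorem therefore all fail when $p\asymp n^{1/4}$. When $n^{1/4}\ll p\ll n^{1/3}$, the coverage of the empirical likelihood confidence set for $\theta_{0p}$ tends to zero. Yet $\bar X_p$ is unbiased with variance $1/n$, so adding the second block of valid equations destroys root-$n$ consistency.

*Example 2.* This example adapts the construction with disjoint bumps used for smooth functionals by Nemirovski (2000) and Koltchinskii & Zhilova (2021). Let $2\le p\le n$ and $k=p-1$. The Varshamov–Gilbert bound gives at least $e^{k/8}$ points of $\{-1,1\}^k$ with pairwise Hamming distances at least $k/4$. Divide them by $4n^{1/2}$ to obtain a set $\mathcal C$. The open balls of radius $t=(k/n)^{1/2}/8$ about its points are disjoint.

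Fix a smooth function $\phi$ with $\phi(0)=1$ that vanishes on $[1,\infty)$. For signs $\omega_c$, define
$$
f(x)=\alpha_n\sum_{c\in\mathcal C}\omega_c\,\phi(\|x-c\|^2/t^2),\qquad \alpha_n=\tfrac18\min(p^{3/2}/n,\ a_n).
$$
Let $\Theta$ be the unit ball, write $\theta=(x,\theta_p)$, and set
$$
\mu(\theta)=\big(x,\ \{\theta_p+f(x)\}(p+1)^{-1/2}1_{p+1}\big),\quad g(Z;\theta)=Z-\mu(\theta),\quad Z\sim N\{\mu(\theta_0),I_{2p}\}.
$$
The candidate true values are $\theta^c=(c,-\omega_c\alpha_n)$, all of norm below $1/2$. The gradient of $f$ is $O(\alpha_n/t)=O(1)$, and its second partial derivatives are $O(\alpha_n/t^2)=O(p^{1/2})$. Hence C.1–C.4 hold at every $\theta^c$ with an absolute constant, and $V=I_p$.

**Theorem 5.** *The signs in Example 2 can be chosen so that every estimator $\hat t$ of $\theta_{0p}$, randomized or not, satisfies*
$$
\max_{c\in\mathcal C}\ \mathrm{pr}_{\theta^c}\{\omega_c(\hat t-\theta^c_p)\ge\alpha_n\}\ge\tfrac12\{1-e^{-(p-1)/32}\}.
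$$

**Corollary 1.** *Let $p=p_n\to\infty$ with $p\le n$, and let $B$ exceed a sufficiently large absolute constant. Consider all sequences of models satisfying C.1–C.4.*

1. *The estimator $\hat\theta_E$ is efficient in all of them if and only if $p^4/n\to0$.*
2. *Some possibly randomized rule, using only the data, $g$, $\Theta$ and $B$, is efficient in all of them if and only if $p^3/n\to0$.*

These thresholds concern the whole class. Particular models can allow faster growth.

## Appendix

Constants $C,c>0$ depend only on $B$, and $n$ is taken sufficiently large. Put $\delta=\theta-\theta_0$, $x_i=g_i(\theta_0)$, $\bar x=\bar g(\theta_0)$ and $e_i=g_i(\theta)-x_i$. The envelopes $F_j(z)=\sup_\Theta\|\nabla^jg(z;\theta)\|_F$ satisfy $EF_j^2\le Cp^{j+1}$ for $j=0,1,2$. With $\Delta$ denoting the componentwise Laplacian, C.3 gives
$$
\|\nabla^2m(\theta)\|_F\le Cp^{3/2},\qquad\|\Delta m(\theta)\|\le Cp^{3/2}.\tag{A1}
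$$

Let $\Psi(\theta,\lambda)=\sum_i\log\{1+\lambda^{\rm T}g_i(\theta)\}$. By Lagrange duality, $\ell(\theta)\ge\Psi(\theta,\lambda)$ wherever $\Psi$ is defined, with equality at a stationary point in $\lambda$.

For $\xi\sim N(0,I_p)$ we use the Poincaré inequality $\mathrm{var}\{f(\xi)\}\le E\|\nabla f(\xi)\|^2$. We also use Gaussian concentration: $\mathrm{pr}\{f(\xi)>Ef(\xi)+t\}\le e^{-t^2/(2L^2)}$ for $L$-Lipschitz $f$. In particular, $\mathrm{pr}(\|\xi\|>4p^{1/2})\le e^{-4p}$.

### Preliminary lemmas

**Lemma 1.** *Let $R$ be a twice continuously differentiable map from $\{x\in\mathbb R^p:\|x\|\le10tp^{1/2}\}$ to $\mathbb R^r$, where $r\le Bp$. Suppose that $R(0)=0$, $\nabla R(0)=0$, $\|\nabla^2R\|_F\le\gamma$ and $\|\Delta R\|\le\gamma$. Let $\xi\sim N(0,I_p)$ and $\mathcal I=1(\|\xi\|\le4p^{1/2})$.*

*(a) If $\|\Lambda\|\le t$, then $E\{\|R(\Lambda\xi)\|^2\mathcal I\}\le C\gamma^2t^4p$.*

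*(b) We have $E\{\|R(t\xi)\|^2\mathcal I\}\le C\gamma^2t^4$ and $E\{\|\nabla R(t\xi)\|_F^2\mathcal I\}\le C\gamma^2t^2$.*

*(c) If $\nu$ is centred Gaussian with covariance at most $I_r$, then $E\sup_{\|x\|\le t}|\nu^{\rm T}R(x)|\le C\gamma t^2$.*

*Proof.* Rescale so that $t=\gamma=1$. Multiply $R$ by a fixed smooth function of $\|x\|^2/p$ that equals one for $\|x\|\le5p^{1/2}$ and zero for $\|x\|\ge9p^{1/2}$, and call the product $R$ again. On all of $\mathbb R^p$,
$$
\|\nabla R\|_F+\|\nabla^2R\|_F\le Cp^{1/2},\qquad\|\Delta R\|\le Cp .
$$
If $\|x\|\le1$ and $\|\Lambda\|\le1$, then $x+\Lambda\xi$ leaves the unmodified region with probability at most $e^{-4p}$. Under every such law, $\|\nabla^2R\|_F$ and $\|\Delta R\|$ therefore have second moments at most $C$.

For (a), Gaussian interpolation gives, for each component,
$$
ER_l(\Lambda\xi)=\tfrac12\int_0^1E\,\mathrm{tr}\{\Lambda\Lambda^{\rm T}\nabla^2R_l(s^{1/2}\Lambda\xi)\}\,ds .
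$$
The mean vector thus has norm at most $C\|\Lambda\Lambda^{\rm T}\|_F\le Cp^{1/2}$. The Poincaré inequality bounds the total variance by $Cp$.

For (b), let $T_sf(x)=Ef(x+s^{1/2}\xi)$. Then
$$
R=T_1R-\tfrac12\int_0^1T_s\Delta R\,ds.\tag{A2}
$$
By Bessel's inequality, $\nabla T_s\Delta R(0)=s^{-1/2}E\{\Delta R(s^{1/2}\xi)\xi^{\rm T}\}$ has Frobenius norm at most $Cs^{-1/2}$. Evaluating (A2) and its gradient at zero gives $\|ER(\xi)\|+\|E\nabla R(\xi)\|_F\le C$. Now apply the Poincaré inequality, first to $\nabla R$ and then to $R$.

For (c) we use a change of measure, as in PAC-Bayesian analysis (Audibert & Catoni, 2011). Let $\chi(x)=\Delta R(x)1(\|x\|\le5p^{1/2})$, so that $\|\chi\|\le1$. For $\|x\|\le1$, the Kullback–Leibler divergence of $N(x,sI)$ from $N(0,sI)$ is at most $1/(2s)$. The Donsker–Varadhan inequality gives
$$
s^{-1/2}\nu^{\rm T}T_s\chi(x)\le(2s)^{-1}+\log\{T_s\exp(s^{-1/2}\nu^{\rm T}\chi)\}(0).
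$$
The right side does not depend on $x$, and by Jensen's inequality its expectation is at most $1/s$. Using both signs of $\nu$, we obtain $E\sup_{\|x\|\le1}|\nu^{\rm T}T_s\chi(x)|\le Cs^{-1/2}$, which is integrable over $(0,1)$. The part $\Delta R-\chi$ contributes at most $Cr^{1/2}pe^{-4p}$.

Finally, $T_1R(x)=E\{R(\xi)\exp(x^{\rm T}\xi-\|x\|^2/2)\}$. Hence
$$
\sup_{\|x\|\le1}|\nu^{\rm T}T_1R(x)|^2\le e\,E_\xi\{\nu^{\rm T}R(\xi)\}^2,
$$
whose expectation is bounded by the proof of (b). Substitution in (A2) proves (c). ∎

The next lemma is a standard use of Lindeberg's method; see Raič (2018) for related bounds.

**Lemma 2.** *Assume C.1 and C.2, and let $\zeta\sim N(0,I_r)$ be independent of the data.*

*(a) The total variation distance between the law of $n^{1/2}\bar x+\zeta$ and $N(0,\Sigma+I_r)$ is at most $C\epsilon_n$.*

*(b) There is a coupling with $W\sim N(0,\Sigma)$ such that $E\|n^{1/2}\bar x-W\|\le C\epsilon_n\log n$.*

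*Proof.* Replace the $x_i$ successively by $N(0,\Sigma)$ vectors. The first two moments match, and the third moments of the norms are at most $Cp^{3/2}$. If $|f|\le1$, the third directional derivatives of $T_1f$ are bounded by an absolute constant, which gives (a).

If $f$ is 1-Lipschitz, replacing it by $T_{1/n}f$ costs $Ca_n$. Once $j$ summands are Gaussian, the Gaussian part has covariance at least $(j+1)I_r/(Bn)$. The relevant third derivatives are then at most $Cn/(j+1)$. Summing over $j$ and applying Kantorovich duality gives (b). ∎

**Lemma 3.** *Under C.1–C.3,*

*(a) $\sup_{\theta\in\Theta,\,\theta\ne\theta_0}\|\bar g(\theta)-\bar x-m(\theta)\|/\|\delta\|=O_p(\epsilon_n)$;*

*(b) $\sup_{\theta\in\Theta,\,\|\delta\|\le\rho}\|\nabla\bar g(\theta)-J(\theta)\|_F=O_p\{pn^{-1/2}(1+p\rho)\}$ for nonrandom $\rho$;*

*(c) $\|n^{-1}\sum_ix_ix_i^{\rm T}-\Sigma\|_F=O_p(pn^{-2/5})$.*

*Proof.* Suppose that $f$ takes values in a Euclidean space, vanishes at $\theta_0$, and satisfies $\|f(z;\theta)-f(z;\theta')\|\le L(z)\|\theta-\theta'\|^\beta$ with $\beta\in\{1/2,1\}$. Then
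$$
E\sup_{\|\delta\|\le\rho}\Big\|n^{-1}\sum_if(Z_i;\theta)-Ef(Z;\theta)\Big\|\le Ca_n\rho^\beta(EL^2)^{1/2}.\tag{A3}
$$
To see this, symmetrize with random signs $\sigma_i$ and condition on the data. The Kahane–Khintchine inequality bounds the sub-Gaussian norm of $\|\sum_i\sigma_iv_i\|$ by $C(\sum_i\|v_i\|^2)^{1/2}$. The norm of the symmetrized sum therefore has sub-Gaussian increments. Dudley's bound, with covering numbers $(3\rho/u)^p$, gives (A3); see van der Vaart & Wellner (1996, §§2.2–2.3).

For (b), apply (A3) to $\nabla g(z;\theta)-\nabla g(z;\theta_0)$ with $L=F_2$ and $\beta=1$, and add the variance bound at $\theta_0$.

Integrating (b) proves (a) for $\|\delta\|\le p^{-1/2}$. For larger $\delta$, apply (A3) to $g(z;\theta)-g(z;\theta_0)$ with $\beta=1/2$ and $L=(2F_0F_1)^{1/2}$. On the shell $2^{j-1}<p^{1/2}\|\delta\|\le2^j$, the expected supremum of the ratio is at most $C\epsilon_n2^{-j/2}$. These bounds are summable.

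For (c), symmetrization gives
$$
E\Big\|\sum_i(x_ix_i^{\rm T}-\Sigma)\Big\|_F^{5/3}\le CE\Big(\sum_i\|x_i\|^4\Big)^{5/6}\le Cnp^{5/3}.\qquad∎
$$

### Proofs of Theorems 1 and 2

In this subsection $p=o(n^{1/4})$. Multiplying $g$ by $\Sigma^{-1/2}$ leaves $\ell$ unchanged. After enlarging $B$, it also preserves C.2, C.4, the envelope bounds, (A1) and Lemmas 2 and 3. We may thus take $\Sigma=I_r$.

Fix a nonrandom subspace $\mathcal S\subset\mathbb R^p$, and let $P$ be the orthogonal projector onto $J\mathcal S$. Define $\delta^\dagger\in\mathcal S$ by $J\delta^\dagger=-P\bar x$, and put $\theta^\dagger=\theta_0+\delta^\dagger$ and $\lambda^\dagger=(I_r-P)\bar x$. Both $\|\delta^\dagger\|$ and $\|\lambda^\dagger\|$ are $O_p(a_n)$. Write
$$
\theta=\theta^\dagger+n^{-1/2}h\quad(h\in\mathbb R^p),\qquad\psi(h)=\|h\|\min(\|h\|,n^{3/40}),\qquad b=1/(2B).
$$

**Lemma 4.** *There is $c_n=O_p(p)$ such that, for each fixed $M$, the following hold uniformly with probability tending to one.*

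*(a) For $\|h\|\le n^{7/40}$, we have $\ell(\theta)\ge c_n+n^{1/2}\lambda^{\dagger\rm T}Jh+b^2\psi(h)/4-o_p(1)$.*

*(b) For $\|h\|\le M$, we have $\ell(\theta)=c_n+n^{1/2}\lambda^{\dagger\rm T}Jh+\|Jh\|^2/2+o_p(1)$, and $\ell$ is Lipschitz in $\theta$ with constant $O_p(na_n)$.*

*(c) For $\theta\in\Theta$ with $\|h\|>n^{7/40}$, we have $\ell(\theta)\ge bn^{23/40}\|\delta\|\ge bn^{1/4}/2$.*

*Proof.* Write $\lambda=\lambda^\dagger+n^{-1/2}v$. The estimates in Steps 1–3 are uniform over $\|h\|\le n^{7/40}$ and $\|v\|\le n^{3/40}$. In this range $\|\delta\|\le2n^{-13/40}$ with probability tending to one, and
$$
p\|\delta\|=o_p(n^{-3/40}),\qquad p^{3/2}\|\delta\|=o_p(1+\|h\|),\qquad\max_iF_0(Z_i)=O_p(p^{1/2}n^{3/10})=o_p(n^{17/40}).\tag{A4}
$$

*Step 1: the mean of the equations.* Define $\delta^\circ,\theta^\circ,\lambda^\circ$ by replacing $\bar x$ with $n^{-1/2}W$ from Lemma 2(b). Then $\delta^\circ$ and $\lambda^\circ$ are independent Gaussian vectors, and lie within $o_p(n^{-1/2})$ of $\delta^\dagger$ and $\lambda^\dagger$.

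Lemma 1(a) and (A1) give $\|m(\theta^\circ)-J\delta^\circ\|=O_p(p^2/n)=o_p(n^{-1/2})$. The same $o_p(n^{-1/2})$ bound holds at $\theta^\dagger$, because $\|J(\theta)-J\|\le Cp^{3/2}\|\delta\|$ and $p^{3/2}a_n\to0$. Since $\lambda^\dagger=\bar x+J\delta^\dagger$, Lemma 3(b) yields
$$
w:=n^{1/2}\{\bar g(\theta)-\lambda^\dagger\}=n^{1/2}\{m(\theta)-m(\theta^\dagger)\}+o_p(1).\tag{A5}
$$

Moreover, $n^{1/2}\|m(\theta)-m(\theta^\dagger)\|\ge b\|h\|$ with probability tending to one. If $\|\delta\|\le cp^{-3/2}$, this holds because the singular values of $J$ are at least $2b$ and $\|J(\cdot)-J\|\le b$ on the segment. Otherwise it follows from $\|m(\theta)\|\ge2b\|\delta\|$ and $\|\delta^\dagger\|+\|m(\theta^\dagger)\|=o_p(p^{-3/2})$.

*Step 2: expansion in the multiplier.* Let $y_i=\lambda^{\dagger\rm T}x_i$. Write $\lambda^\dagger=\lambda_{(i)}+(I_r-P)x_i/n$, where $\lambda_{(i)}$ is independent of $Z_i$. By (A4), the second term has norm at most $n^{-1/2}$ for all $i$ with probability tending to one. Rosenthal's inequality, applied conditionally on $x_i$, gives
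$$
E|x_i^{\rm T}\lambda_{(i)}|^{10/3}\le Cp^{5/3}(n^{-5/3}+n^{-7/3}p^{5/3})\le C(p/n)^{5/3}.
$$
Hence $\sum_i|y_i|^{10/3}=O_p(p^{5/3}n^{-2/3})=o_p(1)$. It follows that $\max_i|y_i|=o_p(1)$ and $\sum_iy_i^4=o_p(1)$. Lemma 3(c) gives $\|y\|^2=O_p(p)$.

The same decomposition shows that $\sum_i\|\nabla g_i(\theta_0)^{\rm T}\lambda^\dagger\|^2=O_p(p^2)$. For $z_i=\lambda^{\rm T}e_i$, Taylor's formula gives
$$
|z_i|\le\|\nabla g_i(\theta_0)^{\rm T}\lambda^\dagger\|\,\|\delta\|+\|\lambda^\dagger\|F_2(Z_i)\|\delta\|^2+n^{-1/2}\|v\|F_1(Z_i)\|\delta\| .
$$
Thus $\|z\|=O_p\{p\|\delta\|(1+\|v\|)\}=o_p(1)$.

We have $\lambda^{\rm T}g_i(\theta)=y_i+u_i$ with $u_i=n^{-1/2}v^{\rm T}x_i+z_i$. By (A4) and Lemma 3(c), $\max_i|u_i|=o_p(1)$ and $\|u\|=\|v\|+o_p(1+\|v\|)$. Also
$$
y^{\rm T}u=n^{1/2}v^{\rm T}\lambda^\dagger+O_p(p^{3/2}n^{-2/5})\|v\|+O_p(p^{1/2}\|z\|)=n^{1/2}v^{\rm T}\lambda^\dagger+o_p\{(1+\|v\|)(1+\|h\|)\}.
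$$
Expand $\varphi(t)=t-\log(1+t)$ about each $y_i$. Here $\varphi'(y_i)=y_i+O(y_i^2)$, $\varphi''=1+o_p(1)$ and $\sum_iy_i^2|u_i|=o_p(\|u\|)$. We obtain
$$
\Psi(\theta,\lambda)=n\lambda^{\dagger\rm T}\bar g(\theta)-\sum_i\varphi(y_i)+v^{\rm T}w-\tfrac12\|v\|^2+o_p\{(1+\|v\|)(1+\|v\|+\|h\|)\}.\tag{A6}
$$

*Step 3: curvature.* We claim that
$$
n\lambda^{\dagger\rm T}\{\bar g(\theta)-\bar g(\theta^\dagger)\}=n^{1/2}\lambda^{\dagger\rm T}Jh+o_p\{1+\psi(h)\}.\tag{A7}
$$
By Lemma 3(b), replacing $\bar g$ with $m$ costs $O_p(\epsilon_n)\|h\|$. The remaining error is
$$
n^{1/2}\lambda^{\dagger\rm T}\int_0^1\{J(\theta^\dagger+sn^{-1/2}h)-J\}h\,ds .
$$
By (A1), replacing $\theta^\dagger,\lambda^\dagger$ with $\theta^\circ,\lambda^\circ$ costs $o_p(\|h\|+\epsilon_n\|h\|^2)$. The expression then equals
$$
n^{1/2}\lambda^{\circ\rm T}\{J(\theta^\circ)-J\}h+n\lambda^{\circ\rm T}R^\circ(n^{-1/2}h),
$$
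where $R^\circ$ is the first-order Taylor remainder of $m$ at $\theta^\circ$.

Condition on $\theta^\circ$. By independence, the first term is $O_p(p^2n^{-1/2})\|h\|$. For the second, apply Lemma 1(c) with $\nu=n^{1/2}\lambda^\circ$ and $t=2^jn^{-1/2}$, where $1\le2^j\le2n^{7/40}$. The required balls have radius $o(n^{-1/5})$, so they lie in $\Theta$ with probability tending to one. The supremum over $\|h\|\le2^j$ has expectation at most $C\epsilon_n4^j$.

Summing over the $O(\log n)$ values of $j$ bounds the second term by $O_p(\epsilon_n\log n)(1+\|h\|^2)$. Now $\epsilon_n=o(n^{-1/8})$, $\|h\|^2\le n^{1/10}\psi(h)$ and $\|h\|\le1+\psi(h)$. This proves (A7).

*Step 4: conclusions.* Put $c_n=n\lambda^{\dagger\rm T}\bar g(\theta^\dagger)-\sum_i\varphi(y_i)=O_p(p)$. For (a), choose $v$ in the direction of $m(\theta)-m(\theta^\dagger)$ with length $b\min(\|h\|,n^{3/40})$, and combine (A5)–(A7).

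For $\|h\|\le M$ we have $w=Jh+o_p(1)$. By (A6) and concavity, $\Psi(\theta,\cdot)$ has a maximizer $\lambda_\theta$ with $\|v\|<BM+1$. This gives the expansion in (b). On this bounded range of $(h,v)$,
$$
\|\nabla_\theta\Psi\|\le n\|\nabla\bar g(\theta)\|\,\|\lambda\|+2\|y+u\|\Big\{\sum_iF_1(Z_i)^2\Big\}^{1/2}\|\lambda\|=O_p(na_n).
$$
The inequality $\ell(\theta)\ge\Psi(\theta,\lambda_{\theta'})$ now gives the Lipschitz bound.

In (c) we have $\|\delta\|\ge n^{-13/40}/2$. Take $\lambda=t\bar g(\theta)/\|\bar g(\theta)\|$ with $t=n^{-17/40}$, so that $\max_i|\lambda^{\rm T}g_i(\theta)|=o_p(1)$. Use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, the bound $\|e_i\|^2\le2F_0(Z_i)F_1(Z_i)\|\delta\|$, and Lemma 3. Then
$$
\ell(\theta)\ge nt\big[\{2b-O_p(\epsilon_n+tp^{3/2})\}\|\delta\|-O_p(a_n+t)\big].
$$
Since $tp^{3/2}\to0$ and $a_n+t=o(n^{-13/40})$, (c) follows. ∎

*Proof of Theorem 1.* Take $\mathcal S=\mathbb R^p$, so that $J^{\rm T}\lambda^\dagger=0$. A minimizer has value at most $\ell(\theta^\dagger)=c_n+o_p(1)=o_p(n^{1/4})$. Parts (c) and (a) of Lemma 4 force $\psi(h)=o_p(1)$ there, which is the stated expansion. For the projections in (1), the Lyapunov ratio is $O(n^{-1/2}E\|x_1\|^3)=O(\epsilon_n)$. Thus (1) follows. ∎

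*Proof of Theorem 2.* Take $\mathcal S=\{\delta:\delta_{(2)}=0\}$. Let $\mathcal S_0=\{\delta\in\mathcal S:L_n\delta_{(1)}=0\}$, and let $P_0$ be the projector onto $J\mathcal S_0$. The minimum of $\|Jh\|^2$ is zero over $\delta\in\mathcal S$, and is $n\|(P-P_0)\bar x\|^2=O_p(1)$ over $\delta\in\mathcal S_0$.

On $\Theta_0$, the penalty on the first block is constant. Let $\mathrm{pen}(\theta)$ denote the penalty on the second block. Comparing with the two points just described and using Lemma 4(b), both minimizers of $\ell_p$ satisfy
$$
\ell(\theta)+\mathrm{pen}(\theta)\le c_n+O_p(1)=O_p(p).
$$
Since $\ell\ge0$ and $n\tau^2/p\to\infty$, they have $|\theta_j|\le\tau$ for all $j>d$ with probability tending to one. Hence $\mathrm{pen}(\theta)\ge n^{1/2}\tau\|h_{(2)}\|/B$. This dominates $|n^{1/2}\lambda^{\dagger\rm T}Jh|=O_p(p^{1/2})\|h_{(2)}\|$. Parts (c) and (a) of Lemma 4 then give $\|h\|=O_p(1)$.

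Setting $\theta_{(2)}$ to zero preserves the constraints. It lowers the penalty by at least $n\tau\|\theta_{(2)}\|/B$ and raises $\ell$ by at most $O_p(na_n)\|\theta_{(2)}\|$. Both minimizers thus have $\theta_{(2)}=0$ with probability tending to one.

Lemma 4(b) now gives $\|\hat\theta-\theta^\dagger\|=o_p(n^{-1/2})$ and $\tilde\ell(L_n)=n\|(P-P_0)\bar x\|^2+o_p(1)$. The projector $P-P_0$ has rank $q$, so Lyapunov's theorem gives both limits.

Under the additional assumptions, Lemma 4(c) gives $\ell\ge cn^{23/40}$ outside $\Theta_0$. Both minima over $\Theta_0$ are $O_p(p+np\tau^2)=O_p(n^{1/2})$, and are therefore global. ∎

### Proof of Theorem 3

**Lemma 5.** *Assume C.1–C.4 and $\epsilon_n\to0$, and put $s=\kappa n^{-1/2}$. On an enlarged probability space, the pilot procedure on a sample of size $n$ satisfies $\tilde\theta=\theta_0+s(\xi+h)$, where $\xi\sim N(0,I_p)$ and $\|h\|=O_p(1)$. Moreover,*
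$$
\|\hat J-J\|_F=O_p(\epsilon_n),\qquad\|m(\tilde\theta)-J(\tilde\theta-\theta_0)\|=O_p(s\epsilon_n),\qquad\|\hat\Sigma-\Sigma\|_F=o_p(1).
$$

*Proof. Step 1: coupling and localization.* Condition C.4 and Lemma 3(a) give $\|\theta^{(0)}-\theta_0\|=O_p(a_n)$. At this point $n^{-1}\sum_i\|e_i\|^2=O_p(\epsilon_n^2)$. Also
$$
\Big\|\sum_ix_ie_i^{\rm T}\Big\|_F\le\Big\|\sum_ix_ix_i^{\rm T}\Big\|^{1/2}\Big(\sum_i\|e_i\|^2\Big)^{1/2}.
$$
Lemma 3(c) therefore yields $\|\hat\Sigma-\Sigma\|_F=o_p(1)$.

A Lipschitz scalar function, applied to symmetric matrices, is Lipschitz in Frobenius norm. Capping the singular values of $D$ at $B$ is a projection onto a convex set and does not change $\Gamma(D)$. Hence $S$ is $C$-Lipschitz in Frobenius norm, and $\|S\|\le C$. At the truth, $S_*=S(J,\Sigma)$ satisfies $S_*^2=\kappa^2\Gamma(J)-\Sigma-I_r$. The matrix $\Gamma(J)$ equals $JJ^{\rm T}$ on the range of $J$ and $B^{-2}I_r$ on its orthogonal complement.

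By Lemma 2(a), there is $W^*\sim N(0,\Sigma+I_r)$ that equals $n^{1/2}\bar x+\zeta_0$ with probability tending to one. We can construct it so that $\zeta_1,\zeta_2,\ldots$ are independent of the data, $\zeta_0$ and $W^*$. For each $k\ge1$, write
$$
(W^*+S_*\zeta_k)/\kappa=-J\xi_k+\nu_k,\qquad J^{\rm T}\nu_k=0 .
$$
The left side is $N\{0,\Gamma(J)\}$. Thus $\xi_k\sim N(0,I_p)$, and $\nu_k$ is a centred Gaussian vector, independent of $\xi_k$, with covariance at most $I_r$.

Let $\mathcal E_0$ be the event on which the coupling succeeds, $\|W^*\|+\|\zeta_0\|\le Cp^{1/2}$, $\|\hat\Sigma-\Sigma\|_F\le1$, the supremum in Lemma 3(a) is at most $1/(2B)$, and the supremum in Lemma 3(b) with $\rho=1/p$ is at most $p^{-1/2}$. Let $\mathcal E_k$ require in addition that $\|\zeta_j\|\le4r^{1/2}$ and $\|\xi_j\|\le4p^{1/2}$ for $1\le j\le k$. Then $\mathrm{pr}(\mathcal E_{\bar k})\to1$.

On $\mathcal E_k$, comparison with $\theta_0$ in (2) gives $\|\theta^{(k)}-\theta_0\|\le Ca_n$. Hence $\theta^{(k)}=\theta_0+s(\xi_k+h_k)$ with $\|h_k\|\le C_0p^{1/2}$.

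*Step 2: one iteration.* Fix $k$, and drop it from $\xi_k$ and $\nu_k$. Put
$$
f(x)=m(\theta_0+sx)/s,\qquad e(x)=\{\bar g(\theta_0+sx)-\bar x\}/s-f(x),\qquad u(h)=f(\xi+h)-f(\xi).
$$
By (A1), $\|\nabla^2f\|_F+\|\Delta f\|\le C\epsilon_n$. The domain of $f$ contains a ball of radius $cp/\epsilon_n$, which is large enough for each use of Lemma 1 below. By C.4, $\|h\|\le B\|u(h)\|$. On $\mathcal E_0$, the map $e$ is $p^{-1/2}$-Lipschitz on the region under consideration, and $e(0)=0$.

Let $S_{k-1}$ be the matrix multiplying $\zeta_k$ in (2). On $\mathcal E_k$, the criterion at $\theta_0+s(\xi+h)$ equals $\kappa\|\nu+\eta+u(h)+e(\xi+h)-e(\xi)\|$, where
$$
\eta=f(\xi)-J\xi+e(\xi)+(S_{k-1}-S_*)\zeta_k/\kappa .
$$
Compare its squares at $h_k$ and at zero. Since $\|\nu\|\le Cp^{1/2}$ and $\|e(\xi+h)-e(\xi)\|\le Bp^{-1/2}\|u(h)\|$, we obtain
$$
\|u(h_k)\|^2\le C_1\big\{|\nu^{\rm T}u(h_k)|+\|u(h_k)\|(1+\|\eta\|)\big\}.
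$$
Consequently $\|h_k\|\le C(1+\|\eta\|+\Xi)$, where
$$
\Xi=\sup\big\{\|u(h)\|:\ \|h\|\le C_0p^{1/2},\ |\nu^{\rm T}u(h)|\ge\|u(h)\|^2/(2C_1)\big\}.
$$

To bound $\Xi$, condition only on $\xi$, with $\|\xi\|\le4p^{1/2}$, and put $D_k=\|\nabla f(\xi)-J\|_F$. Let $M_t$ be the supremum of $|\nu^{\rm T}u(h)|$ over $\|h\|\le C_0p^{1/2}$ and $\|u(h)\|\le t$. Such $h$ have norm at most $\min(Bt,C_0p^{1/2})$. Because $J^{\rm T}\nu=0$, Taylor's formula at $\xi$ and Lemma 1(c) give
$$
E(M_t\mid\xi)\le C(D_kt+\epsilon_nt^2).
$$
The variable $M_t$ is $t$-Lipschitz in $\nu$, and $t/2<\Xi\le t$ implies $M_t\ge t^2/(8C_1)$. By Gaussian concentration, this event has conditional probability at most $e^{-ct^2}$ whenever $t\ge C(1+D_k)$. Summing over dyadic $t$ gives $E(\Xi\mid\xi)\le C(1+D_k)$.

*Step 3: contraction.* Define $b_k=E\{\|\nabla\bar g(\theta^{(k)})-J\|_F1_{\mathcal E_k}\}$. By Lemma 1(b), the expectations of $D_k1_{\mathcal E_k}$ and $\|f(\xi)-J\xi\|1_{\mathcal E_k}$ are at most $C\epsilon_n$. Also $\|e(\xi)\|\le4$ on $\mathcal E_k$. Since $\zeta_k$ is independent of $(S_{k-1},1_{\mathcal E_{k-1}})$,
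$$
E\{\|(S_{k-1}-S_*)\zeta_k\|1_{\mathcal E_k}\}\le E(\|S_{k-1}-S_*\|_F1_{\mathcal E_{k-1}})\le C(1+b_{k-1}).
$$
Step 2 now gives $E(\|h_k\|1_{\mathcal E_k})\le C(1+b_{k-1})$. It follows that
$$
b_k\le p^{-1/2}+E\{(D_k+C\epsilon_n\|h_k\|)1_{\mathcal E_k}\}\le p^{-1/2}+C\epsilon_n(1+b_{k-1})\le1+b_{k-1}/3 .
$$
As $b_0\le p^{-1/2}+C\epsilon_np^{1/2}\le p$, we have $b_{\bar k-1}\le3$. Hence $\|h_{\bar k}\|=O_p(1)$.

At $k=\bar k$, Lemma 3(b) gives $\|\hat J-J\|_F\le O_p(pn^{-1/2})+D_k+C\epsilon_n\|h_k\|=O_p(\epsilon_n)$. Finally,
$$
\|f(\xi+h_k)-J(\xi+h_k)\|\le\|f(\xi)-J\xi\|+D_k\|h_k\|+C\epsilon_n\|h_k\|^2=O_p(\epsilon_n).\qquad∎
$$

*Proof of Theorem 3.* The choice of $n_1$ gives $n_1=o(n)$, $\epsilon':=(p^3/n_1)^{1/2}\to0$ and $p^{3/2}/n_1=o(n^{-1/2})$. Apply Lemma 5 separately to the two subsamples. With $K=VJ^{\rm T}\Sigma^{-1}$, it gives $\|\hat K-K\|_F=o_p(1)$.

Let $\delta=\tilde\theta-\theta_0$. Let $\bar x'$ and $\bar e'$ be the means of $x_i$ and $g_i(\tilde\theta)-x_i-m(\tilde\theta)$ over the remaining observations. With probability tending to one, $\hat K\hat J=I_p$, and so
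$$
\hat\theta_R-\theta_0+K\bar x'=\hat K\{(\hat J-J)\delta+J\delta-m(\tilde\theta)-\bar e'\}-(\hat K-K)\bar x' .
$$
The Gaussian vector $\xi$ in the representation of $\delta$ is independent of $\hat J$. Thus $\|(\hat J-J)\delta\|=O_p(p^{3/2}/n_1)$. Lemma 5 gives the same bound for $\|J\delta-m(\tilde\theta)\|$.

Given the pilots, $\|\bar e'\|$ has second moment at most $Cp^2\|\delta\|^2/n=O_p(\epsilon'^2/n)$. Similarly, $\|(\hat K-K)\bar x'\|$ has conditional second moment at most $C\|\hat K-K\|_F^2/n$. The right side of the display is therefore $o_p(n^{-1/2})$, and Lyapunov's theorem gives (1).

The same bounds show that $n^{-1}\sum_i\|U_i-\theta_0+Kx_i\|^2=o_p(1)$. Put $U_i^*=(L_nVL_n^{\rm T})^{-1/2}L_n(U_i-\theta_0)$. The Lyapunov condition for $L_nKx_i$ then implies that $\max_i\|U_i^*\|=o_p(n^{1/2})$ and $n^{-1}\sum_iU_i^*U_i^{*\rm T}\to I_q$ in probability. Uniformly for bounded $v\in\mathbb R^q$,
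$$
\sum_i\log(1+n^{-1/2}v^{\rm T}U_i^*)=v^{\rm T}n^{-1/2}\sum_iU_i^*-\|v\|^2/2+o_p(1).
$$
By concavity, twice the maximum is $\|n^{-1/2}\sum_iU_i^*\|^2+o_p(1)$, which converges to $\chi_q^2$. ∎

### Proofs of the lower bounds

*Proof of Theorem 4.* In Example 1, $g_i(\theta)=x_i+m(\theta)$. Let $\tilde x_i=\Sigma^{-1/2}x_i\sim N(0,I_r)$ and $\mu=\Sigma^{-1/2}m(\theta)$. Standard Gaussian matrix bounds give $\|n^{-1}\sum_i\tilde x_i\tilde x_i^{\rm T}-I_r\|=O_p(a_n)$. Chevet's inequality (Ledoux & Talagrand, 1991, Ch. 3) gives
$$
E\sup_{\|v\|=1}\Big(\sum_i|v^{\rm T}\tilde x_i|^3\Big)^{1/3}\le C(n^{1/3}+r^{1/2}).
$$
Uniformly for $\lambda$ and $\mu$ of norm $O(a_n)$, it follows that
$$
\sum_i|\lambda^{\rm T}(\tilde x_i+\mu)|^3=O_p(\epsilon_n),\qquad\sum_i\{\lambda^{\rm T}(\tilde x_i+\mu)\}^2=n\|\lambda\|^2+O_p(\epsilon_n).
$$
Taylor's formula and concavity in $\lambda$ give, uniformly for such $\mu$,
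$$
2\ell(\theta)=n\bar g(\theta)^{\rm T}\Sigma^{-1}\bar g(\theta)+o_p(1).\tag{A8}
$$
Viewed as a function of an unrestricted $\mu\in\mathbb R^r$, the criterion is convex and has the same expansion. Its sublevel set through $\mu=0$ therefore has radius $O_p(a_n)$. Since $\|m(\theta)\|\ge\|\delta\|$, both the constrained and unconstrained minimizers have $\|\delta\|=O_p(a_n)$.

The Gaussian quadratic form $Q(\bar X)$ has mean $\sum_{j,l}H_{jl}^2/(2k^{1/2}n)=k^{3/2}/(2n)$ and variance $O(k^2/n^2)$. Also $\|\nabla Q(\theta)\|\le k^{1/2}\|\delta\|$. With $v=n^{1/2}(\theta-\bar X)$, we thus have, uniformly for $\|\delta\|=O(a_n)$,
$$
(np)^{1/2}Q(\theta)=\sqrt2\,\beta_n+O_p(\epsilon_n)(1+\|v\|).
$$

Let $N_1=n^{1/2}(\bar X_p-1)$ and $N_2=n^{1/2}(p^{-1/2}1_p^{\rm T}\bar Y-1)$, which are independent standard normal variables. Put $\eta=N_2-N_1-\sqrt2\beta_n$. Up to a term free of $\theta$, (A8) becomes
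$$
2\ell(\theta)=v^{\rm T}\Omega^{-1}v+(\eta-v_p)^2+o_p(1+\eta^2+\|v\|^2).
$$
The leading quadratic is uniformly strongly convex. Its minimizer is $v=(0,\ldots,0,\eta/2)^{\rm T}$, and under $\theta_p=1$ it is $v=(0,\ldots,0,-N_1)^{\rm T}$. Both points have $\|\delta\|=O_p(a_n)$, because $\beta_n=o(p^{1/2})$. Hence
$$
n^{1/2}(\hat\theta_{E,p}-1)=N_1+\eta/2+o_p(1+\beta_n),\qquad\tilde\ell(L_n)=2(N_1+\eta/2)^2+o_p(1+\beta_n^2).
$$
Take $W_n=(N_1+N_2)/\sqrt2$. ∎

*Proof of Theorem 5.* We have $\mu(\theta^c)=(c,0)$ whatever the signs. Let $\mathcal L_c$ be the likelihood ratio of the sample under this mean against mean zero. Then $E_0\mathcal L_c^2=\exp(n\|c\|^2)=e^{k/16}$.

Put $\bar{\mathcal L}=|\mathcal C|^{-1}\sum_c\omega_c\mathcal L_c$. The average of $E_0\bar{\mathcal L}^2$ over independent random signs is $e^{k/16}/|\mathcal C|\le e^{-k/16}$. We may therefore fix signs for which $E_0|\bar{\mathcal L}|\le e^{-k/32}$.

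Since $\theta_p^c=-\omega_c\alpha_n$, the event in the theorem is $\{\omega_c\hat t\ge0\}$. Its indicator is at least $(1+\omega_c\,\mathrm{sgn}\,\hat t)/2$. Including any randomization in the sample space, we obtain
$$
|\mathcal C|^{-1}\sum_c\mathrm{pr}_{\theta^c}(\omega_c\hat t\ge0)\ge\tfrac12+\tfrac12E_0(\bar{\mathcal L}\,\mathrm{sgn}\,\hat t)\ge\tfrac12(1-e^{-k/32}).\qquad∎
$$

*Proof of Corollary 1.* Sufficiency follows from Theorems 1 and 3.

If $p^3/n\not\to0$, then $n^{1/2}\alpha_n$ is bounded away from zero along a subsequence. For any rule, Theorem 5 supplies true values at which the standardized error exceeds a fixed positive constant, in one direction, with probability at least $1/2-o(1)$. This contradicts (1), and applies in particular to $\hat\theta_E$.

If $p^3/n\to0$ but $p^4/n\not\to0$, then $\beta_n\not\to0$, and Theorem 4 contradicts (1) for $\hat\theta_E$. ∎

## References

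ANDRESEN, A. (2014). A note on critical dimensions in profile semiparametric estimation. arXiv:1410.4709.

AUDIBERT, J.-Y. & CATONI, O. (2011). Robust linear least squares regression. *Ann. Statist.* **39**, 2766–2794.

CHANG, J., CHEN, S. X. & CHEN, X. (2015). High dimensional generalized empirical likelihood for moment restrictions with dependent data. *J. Economet.* **185**, 283–304.

CHANG, J., TANG, C. Y. & WU, T. T. (2018). A new scope of penalized empirical likelihood with high-dimensional estimating equations. *Ann. Statist.* **46**, 3185–3216.

CHEN, S. X., PENG, L. & QIN, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–722.

COOK, J. R. & STEFANSKI, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. *J. Am. Statist. Assoc.* **89**, 1314–1328.

FAN, J. & LI, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Am. Statist. Assoc.* **96**, 1348–1360.

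FAN, J. & PENG, H. (2004). Nonconcave penalized likelihood with a diverging number of parameters. *Ann. Statist.* **32**, 928–961.

GAUSS, J. & NAGLER, T. (2024). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

HJORT, N. L., MCKEAGUE, I. W. & VAN KEILEGOM, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37**, 1079–1111.

KOLTCHINSKII, V. & ZHILOVA, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Prob. Statist.* **57**, 351–386.

LEDOUX, M. & TALAGRAND, M. (1991). *Probability in Banach Spaces*. Berlin: Springer.

LENG, C. & TANG, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* **99**, 703–716.

LIN, L., SU, F., MOU, W., DING, P. & WAINWRIGHT, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

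NEMIROVSKI, A. (2000). *Topics in Non-parametric Statistics*. Lecture Notes in Mathematics 1738. New York: Springer.

OWEN, A. B. (2001). *Empirical Likelihood*. New York: Chapman and Hall-CRC.

QIN, J. & LAWLESS, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22**, 300–325.

RAIČ, M. (2018). A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268.

SHEN, X. & XU, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

VAN DER VAART, A. W. & WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

ZHANG, C. H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* **38**, 894–942.
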